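# COMBINING REGRESSION PROCEDURES AT ALL TRAINING SIZES: WHICH RISK BOUNDS ARE ATTAINABLE?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The risk bound of Yang (2003) for adaptive regression by mixing compares a combined estimator with $K$ procedures fitted on half of the data. Later bounds have leading constant one, but for general procedures they still refer to a split chosen in advance. We construct one estimator that competes with every procedure at every training size $n-m$. We use Yang's assumptions: normal errors, bounded estimation errors, and variance estimates correct up to constant factors. If the constants in these assumptions are known, the leading constant is one and there is no variance estimation term. The remainder has order $\log(Kn)/(m+\sqrt n)$, and order $\log(2K)/n$ at the half sample. If the constants are unknown, the same orders hold in a bound of Yang's form.

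More generally, a Kraft-type inequality is sufficient for a list of remainders to be attained simultaneously. For bounded responses with an atom at zero, and remainders in a specified range, it is also necessary up to absolute constants. For normal errors we prove a lower bound at the full sample size only: keeping the half-sample guarantee forces the factor $\log n$ there.

**Key words and phrases:** ARM, combining procedures, data splitting, Kraft inequality, oracle inequality.

## 1. Introduction

When several regression procedures are available, it is common to fit them on one part of the data and weight them on the other. The method ARM of Yang (2001) does this with two halves. For normal errors, and under two boundedness conditions recalled in Section 3.3, Theorem 1 of Yang (2003) bounds its squared $L_2$ risk by

$$
\Big(1+\xi_2+\frac{9\tau}{2}\Big)\min_j\Big(\frac{4\sigma^2\log K}{n}+\frac{E\|\hat f_{j,n/2}-f\|^2}{\xi_1}+\frac{C(\xi_1,\xi_2)}{\sigma^2}E(\hat\sigma^2_{j,n/2}-\sigma^2)^2\Big). \tag{1}
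$$

Once a split is fixed, the weighting problem is well understood. With $m$ observations held out, the optimal remainder for fixed candidates has order $(\log K)/m$ (Tsybakov (2003)). It is attained with leading constant one by progressive mixtures (Catoni (2004), Juditsky, Rigollet and Tsybakov (2008), Audibert (2009)). For bounded data, $Q$-aggregation attains it in probability (Lecué and Rigollet (2014)), and plain exponential weights attain it in expectation (Høgsgaard, Rebeschini and Wegel (2026)).

These results leave the choice of $m$ to the user. A large $m$ weakens the candidates and a small $m$ enlarges the remainder, and the right balance depends on unknown learning curves. Oracle inequalities for cross-validation also refer to a reduced training size (e.g., Lecué and Mitchell (2012)). Splitting can be avoided for projection and affine estimators in fixed design (Leung and Barron (2006), Bellec (2018), Peng (2026)). For general procedures, even inference on the full-sample risk is severely limited (Luo and Barber (2024)).

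We ask whether one estimator can compete with all training sizes at once, and at what price. We give such an estimator, assuming no linearity or stability of the procedures and no regularity of their learning curves. We then show that the prices at different training sizes are linked: a small remainder at one size forces larger remainders at others. For bounded responses with an atom at zero, we determine this trade-off up to constants. Trade-offs of a similar kind occur in adaptive estimation (Brown and Low (1996)) and in online prediction (Koolen (2013)).

Section 2 gives the setting, and Section 3 gives the algorithm and its risk bounds. Lower bounds follow in Section 4 and concluding remarks in Section 5. All proofs are in Section 6.

## 2. Problem Setup

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, and $(X,Y)$ be i.i.d., with $Y=f(X)+\varepsilon$ and $E(\varepsilon\mid X)=0$. The distribution of $X$ is arbitrary and unknown. An estimator $h$ has risk
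$$R(h)=E(h(X)-f(X))^2.$$

The *candidates* are estimators $h_1,\ldots,h_K$. Candidate $h_j$ is a measurable rule that uses only the first $n-m_j$ observations, where $0\le m_j\le n$. We call $m_j$ its *holdout*. The rules may be rerun on modified data.

**Condition A:** For all real $t$, $E(e^{t\varepsilon}\mid X)\le e^{t^2\sigma^2/2}$. For all $j$, $|h_j(X)-f(X)|\le b$ almost surely. A positive number $V\ge\sigma^2+b^2$ is known.

**Condition B:** For a known $\alpha\in[0,1]$ and a known probability kernel $Q$,
$$P(Y\in\cdot\mid X=x)\ge\alpha Q(x,\cdot).$$

Condition B is no restriction when $\alpha=0$. It holds with $\alpha>0$ for normal errors when $f$, $\sigma$ and $1/\sigma$ have known bounds. The *effective holdout* of $h_j$ is
$$\nu_j=\max\{m_j+1,\ r\},\qquad\text{where } r=\max\{1,\sqrt{\alpha(n+1)}\}.$$

## 3. Combining Candidates of Different Training Sizes

### 3.1. The algorithm

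Put $L(a,y)=(y-a)^2/(2V)$. For a positive probability vector $w$, predictions $a=(a_j)$ and a response $y$, define updated weights
$$U_j(w;a,y)=\frac{w_je^{-L(a_j,y)}}{\sum_kw_ke^{-L(a_k,y)}}.$$
We use two ways of mixing estimators $g=(g_0,\ldots,g_J)$, $J\ge1$, with positive initial weights $q_j$ that sum to one.

*Block mixing* uses $B$ observations $(x_t,y_t)$ on which $g$ does not depend. Set $W_0=q$ and $W_t=U(W_{t-1};g(x_t),y_t)$. The result is
$$\frac1{B+1}\sum_{t=0}^B\sum_jW_{t,j}\,g_j.$$

*Mixing by imputation* needs no such observations. Put $c_j=\log(1/q_j)$ and $\log_+=\max\{\log,0\}$, and let
$$F_j(\ell)=\ell+\frac{\ell\log_+(\ell/c_j)-2c_j}{r},\qquad \ell\ge0.$$
This function is continuous and strictly increasing, and its range contains $[0,\infty)$. Define a probability vector $\Psi(w)$ by
$$\Psi_j(w)\propto\exp\{-F_j^{-1}(-\log w_j)\}.$$

For an array $z$ of $n+1$ pairs, define random weights recursively from $W_0(z)=q$. To obtain $W_{t+1}(z)$, draw a uniform position $I$. Replace $y_I$ by a draw from $Q(x_I,\cdot)$ and call the new array $z'$. Compute $W_t(z')$ with fresh randomness, and set
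$$W_{t+1}(z)=\Psi\Big(U\big(W_t(z');\,g(x_I;z_{-I}),\,y_I\big)\Big). \tag{2}$$
Here $g(\cdot\,;z_{-I})$ denotes the estimators fitted on the other $n$ pairs, kept in order.

To predict at $x$, draw $y'$ from $Q(x,\cdot)$ and insert $(x,y')$ into the sample at a uniform position, obtaining an array $z'$. Draw $t$ uniformly from $\{0,\ldots,\lceil r\rceil-1\}$. The result is $\sum_jW_{t,j}(z')g_j(x)$, averaged over the auxiliary randomness.

Now choose numbers $\pi_1,\ldots,\pi_K\in(0,1]$. They need not sum to one.

**Algorithm 1**

- *Step* 1. Assign $h_j$ to stage $0$ if $m_j+1\le r$. Otherwise assign it to the stage $k\ge1$ with $2^k\le m_j+1<2^{k+1}$.
- *Step* 2. Take a candidate with the largest holdout as the current estimator.
- *Step* 3. Visit the nonempty stages $k\ge1$ in decreasing order. Mix the current estimator with the candidates of the stage, using initial weights proportional to $1$ and to their $\pi_j$, respectively. Use block mixing on observations $n+2-2^k,\ldots,n+1-2^{k-1}$. The result becomes the current estimator.
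- *Step* 4. Treat stage $0$, if nonempty, in the same way, but mix by imputation. Call the final estimator $\tilde f_n$.

**Remarks.**

1. At each $x$, $\tilde f_n(x)$ is a convex combination of the $h_j(x)$. Step 4 makes the weights depend on $x$. A single draw of its randomness satisfies the same risk bound and takes at most $\lceil r\rceil$ fits of each input per prediction.
2. Block mixing is the progressive mixture rule. Hiding an artificial observation at a random position comes from sample amplification (Axelrod et al. (2024)). The symmetric treatment of the test point is as in Forster and Warmuth (2002).
3. Restoring small weights and admitting late competitors are ideas of Herbster and Warmuth (1998) and van Erven, Grünwald and de Rooij (2012). The particular map $\Psi$ keeps the cost proportional to $\log(1/q_j)$ even when $q_j$ is close to one. This prevents Step 4 from spoiling the much smaller remainders of earlier stages.

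### 3.2. A risk bound

**Theorem 1.** *Under Conditions A and B, the estimator of Algorithm 1 satisfies*
$$
R(\tilde f_n)\le\min_j\Big\{R(h_j)+\frac{8V\log(1/\pi_j)}{\nu_j}\Big\}+8V\sum_{l=1}^K\frac{\pi_l}{\nu_l}.
$$
*In particular, suppose that positive numbers $\Delta_1,\ldots,\Delta_K$ satisfy*
$$
\sum_{j=1}^K\frac{e^{-\nu_j\Delta_j}}{\nu_j}\le\min_j\Delta_j. \tag{3}
$$
*Then the choice $\pi_j=e^{-\nu_j\Delta_j}$ gives $R(\tilde f_n)\le\min_j\{R(h_j)+16V\Delta_j\}$.*

### 3.3. Combining procedures under normal errors

Now let $\varepsilon\sim N(0,\sigma^2)$ be independent of $X$, with $\sigma$ unknown. Procedure $j$, $1\le j\le K$, produces $\hat f_{j,i}$ and $\hat\sigma^2_{j,i}$ from the first $i$ observations. The assumptions of Yang (2003) are as follows.

**Condition 1:** Almost surely, $\|\hat f_{j,i}-f\|_\infty\le\sqrt\tau\,\sigma$ for all $j$ and all $i\ge1$.

**Condition 2:** Almost surely, $\xi_1\le\hat\sigma^2_{j,i}/\sigma^2\le\xi_2$ for all $j$ and all $i\ge1$, where $0<\xi_1\le1\le\xi_2<\infty$.

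Let $\phi$ be the standard normal density and put $\alpha=2\sqrt{\xi_1}\,\phi(\sqrt\tau+\sqrt{\xi_2})$. For $0\le m\le n-1$, define
$$
\lambda_m=\begin{cases}\log K+2\log\dfrac{n}{m+1},& m=\lfloor n/2^k\rfloor\text{ for some }k\ge1,\\[6pt] \log K+2\log n,&\text{otherwise.}\end{cases}
$$

**Theorem 2.** *Assume normal errors, Conditions 1 and 2, and $n\ge2$. The minima below are over all $j$ and all $0\le m\le n-1$.*

*(i) There is a combined estimator, constructed using $\tau,\xi_1,\xi_2$, with*
$$
R(\tilde f_n)\le\min_{j,m}\Big\{R(\hat f_{j,n-m})+\frac{8(1+\tau)\xi_2\sigma^2}{\xi_1}\Big(\frac{\lambda_m}{\max\{m+1,\sqrt{\alpha n}\}}+\frac2n\Big)\Big\}.
$$

*(ii) There is a combined estimator that uses none of these constants, with*
$$
\begin{aligned}
R(\tilde f_n)\le\Big(1+\xi_2+\frac{9\tau}2\Big)\min_{j,m}\Big\{&C'\sigma^2\Big(\frac{\lambda_m}{\max\{m+1,\sqrt n\}}+\frac2n\Big)+\frac{R(\hat f_{j,n-m})}{\xi_1}\\
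&+\frac{C(\xi_1,\xi_2)}{\sigma^2}E(\hat\sigma^2_{j,n-m}-\sigma^2)^2\Big\}.
\end{aligned}
$$
*Here $C'$ depends only on $\tau,\xi_1,\xi_2$, and $C(\xi_1,\xi_2)$ is the constant in (1).*

**Remarks.**

1. For even $n$, the single term $m=n/2$ in (i) gives
$$R(\tilde f_n)\le\min_jR(\hat f_{j,n/2})+\frac{16(1+\tau)\xi_2}{\xi_1}\cdot\frac{\sigma^2(\log K+3)}n.$$
This is the optimal order for a half split. The same estimator also competes with every other training size, including $n$.
2. Suppose some procedure has risk at most $A_nn/i$ for $n/2\le i\le n$. Suppose also that $nA_n/(\sigma^2\log 2K)\to\infty$, with $\tau,\xi_1,\xi_2$ fixed. Taking $m=\lfloor n/2^k\rfloor$ in (i), with $k$ growing slowly, gives $R(\tilde f_n)\le(1+o(1))A_n$. The estimator does not use $A_n$. When the best half-sample risk equals $2A_n$, the bound (1) is at least $4A_n$.

## 4. Small Versus Large Training Samples

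For $0\le\alpha\le1/2$, let $\mathcal P_\alpha$ be the class of distributions with $X\in[0,1]$, $|Y|\le1$ and $P(Y=0\mid X)\ge\alpha$. Let $\mathcal G$ be the class with $X$ uniform on $[0,1]$, $|f|\le1$ and independent standard normal errors. In this section, candidates take values in $[-1,1]$.

Given the holdouts, call a list $(\Delta_j)$ of nonnegative numbers *attainable* over a class if, for every choice of candidates, some estimator satisfies $R(\tilde f)\le R(h_j)+\Delta_j$ for all $j$ throughout the class.

### 4.1. A trade-off between remainders

**Proposition 1.** *Consider $K\ge1$ candidates with holdout $m$ and remainder $\Delta$, and one further candidate with any holdout and remainder $\Delta_0$. Suppose that these remainders are attainable in one of the following cases:*

*(a) over $\mathcal P_\alpha$, with $0\le m\le n$ and $\nu=\max\{m+1,\sqrt{\alpha(n+1)}\}$;*

*(b) over $\mathcal G$, with $m=0$ and $\nu=\sqrt n$.*

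*Then, for an absolute constant $c\in(0,1]$ and every $W\ge2$,*
$$
\Delta+W\Delta_0\ge c\min\Big\{1,\frac{\log(KW)}{\nu}\Big\}. \tag{4}
$$

Taking $W=2$ and $\Delta_0=\Delta$, and comparing with Theorem 1, determines the best common remainder over $\mathcal P_\alpha$. For $K\ge2$ candidates and every holdout $m$, it has order $\min\{1,(\log K)/\nu\}$.

Larger $W$ measures the price of not choosing the split. Suppose the remainder against the half-sample fits is at most $A/n$. If $n\ge2A\nu$, the choice $W=n/(A\nu)$ gives
$$\Delta\ge c\min\Big\{1,\frac1\nu\log\frac{Kn}{A\nu}\Big\}-\frac1\nu.$$
Thus an extra logarithm like the one in $\lambda_m$ is unavoidable. For normal errors and fixed $K$, a remainder of order $1/n$ at the half sample forces one of order $(\log n)/\sqrt n$ at the full sample. Theorem 2(i) attains both orders.

### 4.2. Characterizing the attainable remainders

**Theorem 3.** *Fix $n$, $\alpha\in[0,1/2]$ and any holdouts $m_1,\ldots,m_K$.*

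*(i) If $(\Delta_j)$ satisfies (3), then $(80\Delta_j)$ is attainable over $\mathcal P_\alpha$.*

*(ii) There are absolute constants $c_0,C_0>0$ with the following property. If $(\Delta_j)$ is attainable over $\mathcal P_\alpha$ and $1/\nu_j\le\Delta_j\le c_0$ for all $j$, then $(C_0\Delta_j)$ satisfies (3).*

For a single split, Kraft's inequality says which penalties arise from initial weights. Inequality (3) takes over this role when training sizes differ.

## 5. Concluding Remarks

The training size can be chosen by mixing, just as the procedure can. Each candidate pays according to its own effective holdout, and (3) describes how the payments interact.

The results have several limits. The bounds are in expectation, and leading constant one requires known bounds. The value of $\alpha$ in Theorem 2 decreases exponentially in $\tau$, and our bound on $C'$ is very large. The characterization in Theorem 3 is proved over $\mathcal P_\alpha$. We do not know whether normal errors allow smaller remainders at intermediate holdouts.

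## 6. Proofs

Write $\mathcal L(h)=EL(h(X),Y)$. A difference of risks equals $2V$ times the corresponding difference in $\mathcal L$.

### 6.1. Proofs of Theorems 1 and 2

Lemma 1 and Lemma 3(a) are due to Juditsky, Rigollet and Tsybakov (2008). We include their short proofs.

**Lemma 1.** *Under Condition A, fix $x$ and predictions with $|a_k-f(x)|\le b$. Put $\bar a=\sum_kw_ka_k$. Then, conditionally on $X=x$,*
$$E\{L(\bar a,Y)-L(a_j,Y)\}\le E\log\frac{U_j(w;a,Y)}{w_j}. \tag{5}$$

**Proof.** We must show that $E\log\sum_kw_ke^{L(\bar a,Y)-L(a_k,Y)}\le0$. Write $\theta=f(x)$. By Jensen's inequality and Condition A, the left side is at most $\log\sum_kw_ke^{\varphi(a_k)}$, where
$$\varphi(a)=\frac{(\bar a-\theta)^2-(a-\theta)^2}{2V}+\frac{\sigma^2(a-\bar a)^2}{2V^2}.$$
The number $-V\varphi'(a)$ is a convex combination of $a-\theta$ and $\bar a-\theta$. So for $|a-\theta|\le b$,
$$\varphi''+(\varphi')^2\le(\sigma^2+b^2-V)/V^2\le0.$$
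Hence $e^\varphi$ is concave on this interval, and $\sum_kw_ke^{\varphi(a_k)}\le e^{\varphi(\bar a)}=1$. ∎

**Lemma 2.** *For every positive probability vector $w$ and every $j$,*
$$F_j(-\log\Psi_j(w))\le-\log w_j.$$

**Proof.** We first show that any positive probability vector $v$, with $\ell_j=-\log v_j$, satisfies
$$\sum_jv_j\ell_j\log_+(\ell_j/c_j)\le2\sum_jv_jc_j. \tag{6}$$
Let $*$ index a largest $q_j$, and put $c'=\min_{j\ne*}c_j\ge\log2$.

A term with $j\ne*$ vanishes unless $\ell_j=c_j+x$ with $x>0$. In that case it equals
$$q_je^{-x}(c_j+x)\log(1+x/c_j)\le q_je^{-x}\Big(x+\frac{x^2}{2c_j}\Big)\le q_je^{-x}(x+x^2)\le q_j.$$
These terms therefore sum to at most $1-q_*\le c_*\le\sum_jv_jc_j$.

For the remaining term, note that $c_*\ge1-q_*\ge e^{-c'}$. Also $\log_+\ell\le c'(\ell/2+\ell^2/6)$, because $\log\ell\le\ell/e\le2c'\ell/3$ for $\ell\ge1$. Hence
$$\ell\log_+(\ell/c_*)\le\ell(c'+\log_+\ell)\le c'(e^\ell-1).$$
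The term with $j=*$ is thus at most $c'(1-v_*)\le\sum_jv_jc_j$. This proves (6).

Now take $v=\Psi(w)$. Then $\ell_j=F_j^{-1}(-\log w_j)+\log\Gamma$, where $\Gamma$ is the normalizing sum. If $\Gamma>1$, monotonicity of $F_j$, Jensen's inequality and (6) give
$$1=\sum_jw_j>\sum_je^{-F_j(\ell_j)}=\sum_jv_j\exp\Big\{-\frac{\ell_j\log_+(\ell_j/c_j)-2c_j}{r}\Big\}\ge1.$$
This is impossible. So $\Gamma\le1$, and the claim follows by monotonicity. ∎

**Lemma 3.** *Suppose that Conditions A and B hold for $g_0,\ldots,g_J$, and let $\tilde g$ be the mixed estimator. For every $j$, the difference $\mathcal L(\tilde g)-\mathcal L(g_j)$ is at most*

*(a) $c_j/(B+1)$ for block mixing;*

*(b) $4c_j/r$ for mixing by imputation.*

**Proof.** (a) Append one independent observation to the block and sum (5) over the $B+1$ updates. The right sides telescope to $E\log(W_{B+1,j}/q_j)\le c_j$. Divide by $B+1$ and use convexity.

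(b) If $r=1$, then $\tilde g=\sum_kq_kg_k$, and (a) applies with $B=0$. So assume $r>1$, and put $N=n+1$ and $M=\lceil r\rceil$.

Let $Z$ be an i.i.d. array of $N$ pairs, and form $I$ and $Z'$ as in (2). By Condition B, $Q(x,\cdot)$ has a density $\rho(x,\cdot)\le1/\alpha$ with respect to the conditional law of $Y$. Averaging over $I$ shows that the law of $Z'$ has density $1+S$ with respect to that of $Z$, where
$$S=\frac1N\sum_{i=1}^N(\rho(Z_i)-1).$$
The variables $r(\rho(Z_i)-1)/N$ are independent and centered. They are at most $1/r\le1$ and have variance at most $1/N$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\gamma:=Ee^{rS-1}\le e^{-1}(1+1/N)^N\le1. \tag{7}$$

The pair $(Z_{-I},Z_I)$ is distributed as the sample and a test observation, independently of $I$. Moreover, $Z'$ is the array that the estimator forms at $X_I$. Given $I$, $Z'$ and $W_t(Z')$, the response $Y_I$ still has its true conditional law given $X_I$.

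Let $\mathcal L_t$ be the expected loss when depth $t$ is drawn, and put $\ell_t=-\log W_{t,j}(Z)$. Lemma 1, Lemma 2 and the change of measure give
$$\mathcal L_t-\mathcal L(g_j)\le E\{(1+S)\ell_t\}-EF_j(\ell_{t+1}). \tag{8}$$
All terms are finite by induction on $t$. Indeed, $1+S\le1/\alpha$ and $F_j(\ell)\ge\ell-2c_j/r$, and the update $U$ changes a log weight by at most $2\max_k|L(a_k,Y)|$, which is integrable.

For $x\ge0$ and real $u$ we have $xu-x\log_+x\le e^{u-1}$. Taking $x=\ell/c_j$ and $u=rS$ gives, for all $\ell\ge0$,
$$(1+S)\ell-F_j(\ell)\le\frac{c_j}r\big(2+e^{rS-1}\big).$$
Now sum (8), using $\ell_0=c_j$, $ES=0$ and $F_j(\ell_M)\ge-2c_j/r$:
$$\sum_{t=0}^{M-1}\{\mathcal L_t-\mathcal L(g_j)\}\le c_j+\frac{2c_j}r+(M-1)\frac{(2+\gamma)c_j}r.$$
Divide by $M\ge r$ and use convexity to obtain
$$\mathcal L(\tilde g)-\mathcal L(g_j)\le(3+\gamma)c_j/r. \tag{9}$$
Together with (7), this proves (b). ∎

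**Proof of Theorem 1.** Every current estimator is a pointwise convex combination of candidates, so it satisfies Condition A. At a stage $k\ge1$, all inputs depend only on the first $n+1-2^k$ observations. These precede the block used at that stage.

Lemma 3 therefore applies at each stage, with coefficient $\psi=1/(2^{k-1}+1)$ for $k\ge1$ and $\psi=4/r$ for $k=0$. In both cases $\psi\le4/\nu_l$ for every candidate $l$ of the stage.

Let $\Pi$ be the sum of the $\pi_l$ in the stage. The output exceeds the preceding current estimator in $\mathcal L$ by at most
$$\psi\log(1+\Pi)\le4\sum_{l\text{ in the stage}}\frac{\pi_l}{\nu_l}.$$
It exceeds a candidate $h_j$ of the stage by at most the same amount plus $4\log(1/\pi_j)/\nu_j$. Add these bounds over the stage of $h_j$ and all later stages, and multiply by $2V$. The last assertion follows by substitution. ∎

**Proof of Theorem 2.** (i) Condition on $Z_1$. Let $Q(x,\cdot)$ be uniform on the interval with endpoints $\hat f_{1,1}(x)\pm\hat\sigma_{1,1}$. Its density is at most $1/(2\sqrt{\xi_1}\sigma)$. On its support, the true conditional density is at least $\phi(\sqrt\tau+\sqrt{\xi_2})/\sigma$. So Condition B holds with the stated $\alpha$. Condition A holds with
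$$V=(1+\tau)\hat\sigma^2_{1,1}/\xi_1\le(1+\tau)\xi_2\sigma^2/\xi_1.$$

Apply Theorem 1 to the remaining $n-1$ observations. The candidates are the $\hat f_{j,n-m}$, with holdouts $m$ and $\pi_{j,m}=e^{-\lambda_m}$. Their effective holdouts are $\nu_m=\max\{m+1,\sqrt{\alpha n}\}$, and
$$\sum_{j,m}\frac{\pi_{j,m}}{\nu_m}\le\frac{n+\sum_{k\ge1}\lfloor n/2^k\rfloor}{n^2}\le\frac2n.$$
For each fixed $(j,m)$, take the expectation over $Z_1$.

(ii) Keep $Q$ and the $\pi_{j,m}$, but set $r=\sqrt n$. Let candidate $(j,m)$ predict the density $N(\hat f_{j,n-m}(x),\hat\sigma^2_{j,n-m})$, and run Algorithm 1 on densities with $L(a,y)=-\log a(y)$. Let $\tilde f_n(x)$ be the mean of the resulting normal mixture. No unknown constant is used.

This loss is convex in $a$ and integrable under Conditions 1 and 2, and (5) holds with equality. These are the only properties of the loss used in Lemma 3 and in the stagewise bounds above.

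The summands of $rS$ are now at most $1/\alpha$, with variance at most $1/(\alpha n)$. Since $e^x\le1+x+e^{1/\alpha}x^2$ for $x\le1/\alpha$, (9) holds with $\gamma\le\gamma_0:=\exp(e^{1/\alpha}/\alpha)$. Thus the expected Kullback–Leibler divergence from the true conditional density $p_x$ to the mixture exceeds that to candidate $(j,m)$ by at most
$$(3+\gamma_0)\Big(\frac{\lambda_m}{\max\{m+1,\sqrt n\}}+\frac2n\Big).$$

We finish with two inequalities from Section 7 of Yang (2003). They concern normal densities $N(a,v)$ with $|a-f(x)|\le\sqrt\tau\sigma$ and $\xi_1\le v/\sigma^2\le\xi_2$, and any mixture $g$ of such densities, with mean $\bar a$:
$$
D(p_x\|g)\ge\frac{(\bar a-f(x))^2}{2\sigma^2(1+\xi_2+9\tau/2)},
$$
$$
D(p_x\|N(a,v))\le\frac{(a-f(x))^2}{2\xi_1\sigma^2}+\frac{C(\xi_1,\xi_2)(v-\sigma^2)^2}{2\sigma^4}.
$$
They give (ii) with $C'=2(3+\gamma_0)$. ∎

### 6.2. Proof of Proposition 1

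In both parts the further candidate is $h_0\equiv0$. We construct priors $H_0,\ldots,H_K$, and give weight $W$ to $H_0$ and $1/K$ to each of the others.

**Part (a).** The random family of sets below is in the spirit of Talagrand (1996). We also use the scheme of Shamir (1979). In that scheme, a secret in a finite field is the constant term of a polynomial of degree less than $k$, whose other coefficients are independent and uniform. The *shares* are its values at distinct nonzero points. Any $k$ shares determine the secret. Fewer than $k$ are jointly uniform and independent of it.

Put
$$d=\lfloor\log_2(KW)\rfloor,\qquad\theta=\frac4d,\qquad p=\frac{\min\{1,d/\nu\}}{5400},\qquad\beta=p(e^\theta-1).$$
Since $d\ge1$, convexity gives $e^\theta-1\le54/d$. Hence $\beta\le0.01/\nu$.

*The priors.* Let $X$ be uniform on a set of $D$ points, and fix $0<\epsilon<1$. Draw a Poisson process of pairs $(T,k)$, where $T$ is a subset of the design points and $k\le n$ is an integer. Its intensity is
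$$\kappa(1-e^{-\theta})e^{\theta k}p^{|T|}(1-p)^{D-|T|},$$
with $\kappa>0$ chosen below. The total intensity is finite. Write $k_+=\max\{k,0\}$.

Draw independent uniform signs $s_x$ at the design points. For each pair $(T,k)$, draw $K$ lists, each with $2^{k_+}$ independent uniform entries from $\{-1,1\}^T$. Under $H_j$, $j\ge1$, overwrite a uniformly chosen entry of the $j$th list of each pair by $s|_T$. Under $H_0$, overwrite nothing.

For each pair with $k\ge1$, encode its lists in a sufficiently large field. Share them among the points of $T$ with threshold $k$, using independent coefficients for different pairs. Encode the shares held by $x$ injectively as a number $\epsilon_x\in(0,\epsilon)$, by a code that depends only on the Poisson process. Given $X=x$, let
$$Y=0\ \text{ with probability }\alpha,\qquad Y=s_x(1-\epsilon_x)\ \text{ otherwise}.$$
Every resulting distribution belongs to $\mathcal P_\alpha$.

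*Reduction to gains.* Let $\Omega$ consist of the Poisson process and the lists of the pairs with $k\le0$. It takes countably many values. The candidates below depend on $\Omega$. For each value of $\Omega$, attainability supplies an estimator $\tilde f$, which we may truncate to $[-1,1]$.

For an estimator $g$ bounded by one, put
$$\hat g=g(X)/(1-\alpha),\qquad G_j(g)=E_j(2s_X\hat g-\hat g^2),$$
where $E_j$ includes the prior $H_j$. Then $E_jR(g)=(1-\alpha)^2(1-G_j(g))+O(\epsilon)$. Averaging the assumed risk bounds gives
$$
4(\Delta+W\Delta_0)+o(1)\ge\frac1K\sum_{j=1}^KG_j(h_j)-\Big\{\frac1K\sum_{j=1}^KG_j(\tilde f)+WG_0(\tilde f)\Big\}. \tag{10}
$$
Here $o(1)$ refers to $\epsilon\to0$ and $D\to\infty$, with $n$, $K$ and $W$ fixed. At a further cost of $o(1)$, we condition on $X_1,\ldots,X_n,X$ being distinct.

*Open pairs.* Let $A=\{X_i:Y_i\ne0\}$ and $A'=\{X_i:Y_i\ne0,\ i\le n-m\}$. Call $(T,k)$ *open for $A$* if its overshoot $|A\cap T|-k$ is nonnegative. Given $A$ and $X$, the intensity of pairs with overshoot $v\ge0$ is
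$$\mu(1-e^{-\theta})e^{-\theta v},\qquad\text{where }\mu=\kappa(1+\beta)^{|A|}.$$
So the number of open pairs is Poisson with mean $\mu$. Each has overshoot at least $d$ with probability $e^{-4}$ and, independently, contains $X$ with probability $p$. The same holds for $A'$, with $\mu'=\kappa(1+\beta)^{|A'|}\le\mu$.

Choose $\kappa$ so that $E\mu=0.01$. The sizes $|A|$ and $|A'|$ are binomial with success probability $1-\alpha$, so
$$E\mu'\ge e^{-m\beta}E\mu\ge0.99E\mu,\qquad E\mu^2\le e^{\alpha n\beta^2}(E\mu)^2\le0.02E\mu. \tag{11}$$

*The candidates.* Suppose exactly one pair $(T,k)$ is open for $A'$, and $x\in T$. Then $h_j$ recovers the $j$th list of that pair and keeps the entries that agree with the observed signs on $A'\cap T$. It returns $1-\alpha$ times their mean at $x$. In all other cases, including an empty selection or undecodable data, it returns zero.

Let $u'=|A'\cap T|\ge k_+$. Under $H_j$, the number of entries kept is $N'=1+\mathrm{Bin}(2^{k_+}-1,2^{-u'})$. At $X$, one of them equals $s_X$ and the others are independent signs. The conditional gain is therefore $E(1/N')$. This increases with $u'$, and at $u'=k_+$ it equals
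$$1-(1-2^{-k_+})^{2^{k_+}}\ge1-e^{-1}.$$
Using $\mu'e^{-\mu'}\ge\mu'-\mu^2$ and (11), we obtain
$$G_j(h_j)\ge p(1-e^{-1})E(\mu'e^{-\mu'})\ge0.61\,pE\mu. \tag{12}$$

*The combined estimator.* Condition on the Poisson process, the design points including $X$, and the pattern of zero responses. These have the same law under all the priors.

For a pair that is not open for $A$, the observed shares are uniform and independent of all signs and lists. For an open pair, they are functions of its lists and of independent coefficients. Hence $\tilde f$ is a randomized function of $s|_A$ and the lists of the open pairs. The randomization is independent of all signs and lists, and is the same under all the priors.

Under $H_0$, the sign $s_X$ is independent of this information, so the gain is $-E_0\hat g^2$, where now $g=\tilde f$. The conditional value of the braces in (10) is thus always at most one. It is at most zero if $X$ lies in no open set, because then $s_X$ is independent of the information under every prior. Given $A$, the probability that $X$ lies in an open set and at least two pairs are open is at most $p\mu^2$.

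It remains to treat a single open pair $(T,k)$ with $X\in T$. Put $u=|A\cap T|$ and $a=2^{u-k_+}$. Let $N_j$ count the entries of list $j$ that agree with $s$ on $A\cap T$, and let $B_j$ be the sum of their values at $X$.

Under $H_j$, the lists of this pair remain independent and uniform, and $s|_T$ is a uniformly chosen entry of list $j$. The available information therefore has likelihood ratio $aN_j$ against $H_0$, and $s_X$ has conditional mean $B_j/N_j$. Under $H_0$, the sum $B=\sum_jB_j$ consists of $K2^{k_+}$ uncorrelated centered terms of variance $2^{-u}$. So $E_0B^2=K/a$, and the conditional value of the braces is at most
$$E_0\Big(\frac{2aB}{K}\hat g-W\hat g^2\Big)\le\frac{a^2E_0B^2}{K^2W}=\frac a{KW}\le2^{u-k-d}.$$
This is at most $1/2$ unless the overshoot is at least $d$. In total, the braces in (10) are at most
$$p\{(1/2+e^{-4})E\mu+E\mu^2\}\le0.54\,pE\mu.$$

Combine this with (10) and (12), and let $\epsilon\to0$ and $D\to\infty$. We get $4(\Delta+W\Delta_0)\ge0.0007p$. Since $d\ge\frac12\log(KW)$, (4) follows.

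**Part (b).** We use the $\sqrt n$-wide threshold of a random code (see, e.g., Polyanskiy, Poor and Verdú (2010)). Let $\chi_1,\chi_2,\ldots$ be the Rademacher functions on $[0,1]$. Under $H_j$, $j\ge1$, let $f=\chi_l$ with $l$ uniform on the $j$th block of $M$ indices. Under $H_0$, let $l$ be uniform on $M'$ further indices. The gain of an estimator is one minus its average risk.

Let $P_*$ make $Y$ independent of $X$, with density $\{\phi(y-1)+\phi(y+1)\}/2$. The likelihood ratio of $f=\chi_l$ against $P_*$ is
$$\Lambda_l=\prod_{i=1}^n\frac2{1+e^{-2Y_i\chi_l(X_i)}}\le2^n.$$
Under $P_*$, given the responses, the $\Lambda_l$ are i.i.d. with mean one. Write $E^1$ for expectation when $f=\chi_1$, and put
$$H(t)=E^1\frac{\Lambda_1}{\Lambda_1+t}.$$

Let $h_j$ be the posterior mean under $H_j$. By orthonormality and symmetry, its gain under $H_j$ is $E^1(\Lambda_1/\sum_{l\le M}\Lambda_l)$. By Jensen's inequality, this is at least $H(M)$.

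Put $\omega_l=1/(KM)$ on the first $KM$ indices and $\omega_l=W/M'$ on the others. The weighted gain of any estimator $g$ is
$$E_*\sum_l\omega_l\Lambda_l\big(2\langle g,\chi_l\rangle-\|g\|^2\big)\le E_*\frac{\sum_l(\omega_l\Lambda_l)^2}{\sum_l\omega_l\Lambda_l}.$$
The last $M'$ indices contribute at most $W2^n/M'$. The first $KM$ contribute at most $E^1\{\Lambda_1/(\Lambda_1+KWM\bar\Lambda)\}$, where $\bar\Lambda$ is the average of the last $M'$ ratios. As $M'\to\infty$, $\bar\Lambda\to1$ in probability. With $J=\lfloor KW\rfloor$, we conclude that for every $M\ge1$,
$$\Delta+W\Delta_0\ge H(M)-H(KWM)\ge H(M)-H(JM).$$

When $f=\chi_1$, the variable $\log\Lambda_1$ has mean $\zeta\ge0$. Its variance is at most $4n$, since each summand is a 2-Lipschitz function of a standard normal variable. By Chebyshev's inequality, it lies within $6\sqrt n$ of $\zeta$ with probability at least $8/9$. Consequently,
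$$H(t)\ge\tfrac12\ \text{ if }\log t\le\zeta-8\sqrt n,\qquad H(t)\le\tfrac19+e^{-2}<\tfrac14\ \text{ if }\log t\ge\zeta+8\sqrt n.$$
Also $H(1)=E_*\{\Lambda_1^2/(\Lambda_1+1)\}\ge1/2$ by convexity.

Along $1,J,J^2,\ldots$, the function $H$ therefore falls by at least $1/4$ within at most $2+16\sqrt n/\log J$ steps. Some step has size at least $\min\{1,(\log J)/\sqrt n\}/72$. Since $\log J\ge\frac12\log(KW)$, (4) follows. ∎

### 6.3. Proof of Theorem 3

(i) Over $\mathcal P_\alpha$, Hoeffding's lemma gives Condition A with $\sigma=1$, $b=2$ and $V=5$. Condition B holds with $Q$ the point mass at zero. Apply Theorem 1.

(ii) Take $c$ from Proposition 1, and put $c_0=c/4$ and $C_0=1+16/c$. Write $t_j=\nu_j\Delta_j\ge1$ and $\delta=\min_j\Delta_j$. Any sublist of an attainable list is attainable.

For integers $k\ge0$ and $t\ge1$, let $N_{k,t}$ count the indices with $2^k\le\nu_j<2^{k+1}$ and $t\le t_j<t+1$. If $N_{k,t}\ge2$, apply (4) to these indices with $W=2$. Let one of them be the further candidate, and use their largest holdout and largest remainder. Since $3c_0<c$, the minimum in (4) cannot equal one. Hence
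$$3(t+1)2^{-k}\ge c\,2^{-k-1}\log N_{k,t},$$
and $N_{k,t}\le e^{12t/c}$. It follows that
$$\sum_{j:\,2^k\le\nu_j<2^{k+1}}e^{-(1+12/c)t_j}\le\sum_{t\ge1}e^{-t}\le1. \tag{13}$$

Next we show that
$$e^{-4t_j/c}\le\min\{1,(\nu_j\delta)^2\}. \tag{14}$$
If $\nu_j\delta>1/2$, this holds because $t_j\ge1$ and $c\le1$. Otherwise $W=\Delta_j/\delta\ge1/(\nu_j\delta)\ge2$. Apply (4) with $K=1$ to candidate $j$ and a candidate with remainder $\delta$. Since $2\Delta_j<c$, this gives $2t_j\ge c\log\{1/(\nu_j\delta)\}$, which is (14).

Finally, (13) and (14) give
$$\sum_j\frac{e^{-C_0\nu_j\Delta_j}}{\nu_j}\le\sum_{k\ge0}\min\{2^{-k},2^{k+1}\delta^2\}\le6\delta\le C_0\delta.$$
Thus $(C_0\Delta_j)$ satisfies (3). ∎
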